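# The Second Order Barrier in Optimal Control of Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\delta>0$ we construct a strongly convex linear-quadratic control problem for a heterogeneous system, with constant coefficients and box constraints on the control, whose optimal aggregated state has $L_1$-distance at least $cn^{-2-\delta}$ from all piecewise polynomial or rational functions with $n$ coefficients. Meshes and degrees are arbitrary. For the optimal control, with a $d$-dimensional parameter of heterogeneity, the corresponding bound in the uniform norm is $cn^{-(2+\delta)/(d+1)}$. Both rates are attained with $\delta=0$. The dimensions of the state and the control depend on $\delta$. Assuming the Exponential Time Hypothesis, we also obtain a fixed system with variable polynomial forcing whose optimal value cannot be computed with arbitrarily high order.

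## 1 Introduction

The subject of this paper is the best order of accuracy with which control constrained problems for heterogeneous systems can be solved. Such a system is a continuum of ordinary control systems, indexed by a parameter $p$, which interact through integrals over $p$.

Veliov [13] analyzed Newton's method for these problems in combination with the Heun scheme, building on the work of Dontchev, Hager and Veliov [5] on ordinary systems. For a scalar parameter he obtained second order accuracy under coercivity, provided that the optimal control is Lipschitz and its derivatives have bounded variation. A mesh with $N$ points in each direction has $N^{\dim p+1}$ nodes, so a higher order would be valuable. He argued that Runge-Kutta schemes cannot provide it in general, because constrained optimal controls lack further smoothness.

This argument leaves open whether the obstacle lies in the schemes or in the problems. A kink does no harm once the mesh is fitted to it, and methods that locate nonsmooth points are well developed for ordinary systems [1, 9, 10]. For collocation without such fitting see [7]. In an ordinary coercive linear-quadratic problem with constant coefficients and box constraints, the state and the costate solve a continuous piecewise affine differential equation. By finiteness results going back to Brunovský [3] and Sussmann [11], the optimal control is then piecewise analytic, and piecewise polynomials approximate it exponentially fast. One might expect heterogeneous problems to behave similarly, with junction surfaces in place of junction points.

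We prove that they do not. For every $\delta>0$ there is a strongly convex linear-quadratic heterogeneous problem with constant coefficients and box constraints for which no choice of mesh and degrees gives order above $2+\delta$ (Theorem 1). For a scalar parameter it satisfies all suppositions of [13]. Hence the order obtained there is the best that any piecewise polynomial or rational method can guarantee on that class. For $\dim p=d$, such methods need essentially $\varepsilon^{-(d+1)/2}$ degrees of freedom in the worst case to represent the control with uniform accuracy $\varepsilon$. We know of no earlier lower bound for these problems that covers adaptive methods.

A bound on representations says nothing about computing a single number. Theorem 2 treats the optimal value and applies to all deterministic algorithms. It is conditional on the Exponential Time Hypothesis, and the finite order limit that it gives is not sharp.

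The cause of both results is aggregation. Integration over the population turns an oscillating profile into an oscillating function, through which another aggregate can be passed. This multiplies the number of oscillations by $N$ and their amplitude by about $N^{-2}$. Integration over time does the same with $t$ and $p$ exchanged, and a weak feedback repeats the process indefinitely. We borrow the composition of sawtooth functions from Telgarsky [12], and their relation to the parabola from Yarotsky [14]. The main work is to make one convex problem with finitely many constant coefficients generate all scales, with almost no further loss of amplitude.

Section 2 introduces the problems. In Section 3 we develop a calculus of functions that occur as optimal aggregated states, and in Section 4 we use it to construct the oscillations. Sections 5 and 6 contain the two theorems.

## 2 The Model and a Projection Equation

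Let $P=[0,1]^d$ and $Q=[0,1]\times P$. We consider the following case of the model in [13]:

$$\min \int_P l(x(1,p))\,dp+\int_Q L(x(t,p),y(t),u(t,p))\,dp\,dt, \tag{1}$$

$$\dot x=f(x,y,u),\quad x(0,p)=x_0(p),\quad y(t)=\int_P g(x(t,p),u(t,p))\,dp,\quad u(t,p)\in U. \tag{2}$$

The function $y$ is the *aggregated state*. We write $a_+=\max\{a,0\}$, componentwise for vectors. For a matrix $B$ we denote by $|B|$ the matrix of absolute values and by $\operatorname{spr}B$ the spectral radius.

Define two orthogonal projections in $L_2(Q)$ by

$$(E_Pu)(t)=\int_Pu(t,p)\,dp,\qquad (E_Tu)(p)=\int_0^1u(t,p)\,dt .$$

Let $\mathcal B=B_0+B_1E_P+B_2E_T$ with constant $r\times r$ matrices $B_i$, and let $b:Q\to\mathbf R^r$ be a polynomial. All our problems have the form

$$\min\ J(u,v)=\int_Q\Big[u\cdot v+\tfrac12|u-v-\mathcal Bu-b|^2\Big]dp\,dt,\qquad (u,v)(t,p)\in[0,1]^{2r}. \tag{3}$$

To write (3) as (1), (2), take $(u,v)$ as the control and put

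$$y=E_Pu,\qquad \psi=u-v-B_0u-B_1y-b,\qquad \dot x^1=u,\qquad \dot x^2=\psi,\qquad x^1(0,p)=x^2(0,p)=0,$$

$$L=u\cdot v+\tfrac12|\psi|^2,\qquad l=\tfrac12|B_2x^1|^2-x^2\cdot B_2x^1 .$$

Include $t$ and $p$ among the states. If $b$ is affine, then $f$, $g$, $x_0$ are affine and $L$, $l$ are quadratic, all with constant coefficients.

The functional $J$ is a penalized complementarity gap (cf. [4]) for the *projection equation*

$$u=(\mathcal Bu+b)_+ . \tag{4}$$

For a positive diagonal matrix $S$, replacing $u,b,B_i$ by $Su,Sb,SB_iS^{-1}$ preserves (4). We call this a *rescaling*.

**Lemma 1** *Let $\Gamma=|B_0|+|B_1|+|B_2|$ satisfy $\operatorname{spr}\Gamma<1/4$, and let $\hat u$ be a continuous solution of (4). After a rescaling, which depends only on the matrices and on a bound for $\|b\|_\infty$, the functional $J$ is strongly convex in $L_2$. Moreover, with $\hat v=\hat u-\mathcal B\hat u-b$, the pair $(\hat u,\hat v)$ is admissible, $J(\hat u,\hat v)=0$, and every admissible pair satisfies*

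$$J(u,v)\ge\tfrac18\|(u-\hat u,v-\hat v)\|_{L_2}^2. \tag{5}$$

**Proof.** Enlarge the entries of $\Gamma$ slightly to obtain a positive matrix $\Gamma'$ with $\operatorname{spr}\Gamma'<1/4$. Let $e$ and $e'$ be its right and left Perron vectors, and put $S=\operatorname{diag}\sqrt{e_i'/e_i}$. The matrix $S\Gamma'S^{-1}$ and its transpose have a common positive eigenvector, so its Euclidean norm equals $\operatorname{spr}\Gamma'$. After rescaling, the norm of $\mathcal B$ in $L_2$ is therefore less than $1/4$. The quadratic part of $J$ is

$$\tfrac12\|(u,v)\|^2-\langle u-v,\mathcal Bu\rangle+\tfrac12\|\mathcal Bu\|^2\ \ge\ \Big(\tfrac12-\tfrac{\sqrt2}{4}\Big)\|(u,v)\|^2\ \ge\ \tfrac18\|(u,v)\|^2 .$$

Put $\phi=\mathcal B\hat u+b$. The vector of the norms $\|\phi_i\|_\infty$ is bounded by $(1-\Gamma)^{-1}$ applied to the vector of the norms $\|b_i\|_\infty$. Multiplying $S$ by a small number, we achieve $\|\phi\|_\infty\le1$. Then $\hat u=\phi_+$ and $\hat v=(-\phi)_+$ are admissible and annihilate both terms of $J$. Since $J\ge0$ on the admissible set, this pair is optimal, and (5) follows from the bound on the quadratic part. Q.E.D.

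## 3 A Calculus of Aggregated States

Let $\mathcal C=C[0,1]$ and $\iota(t)=t$. For $a,a'\in\mathcal C$ define the *bracket*

$$[a,a'](t)=\int_0^1\big(a(t)-a'(p)\big)_+\,dp .$$

It is Lipschitz with constant 1 in each argument. An *expression* is a finite formula built from variables and from the functions $1,\iota$ by linear combinations and brackets.

Since $a_+=[a,0]$, the operations $\max$, $\min$ and $|\cdot|$ are expressions. So is $\int_0^1a=[0,-a]-[0,a]$. Further, $2[|a|,\iota](t)=a(t)^2$ if $|a(t)|\le1$. Hence the expression

$$a\star a'=2\big[\tfrac12|a+a'|,\iota\big]-2\big[\tfrac12|a-a'|,\iota\big]$$

equals $aa'$ at every point where both factors lie in $[-1,1]$, and also at every point where one factor is zero.

A *bracket system* is a vector equation, understood componentwise,

$$\xi=[G\xi+\gamma,\ G'\xi+\gamma'],\qquad \operatorname{spr}(|G|+|G'|)<1/4, \tag{6}$$

with constant matrices $G,G'$ and polynomial vectors $\gamma,\gamma'$. Its right-hand side is a contraction in a weighted maximum norm, so it has a unique continuous solution.

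Let $\mathcal R$ be the set of functions $e\cdot\xi+\gamma_0$, where $e$ is a constant vector, $\xi$ solves a bracket system, and $\gamma,\gamma',\gamma_0$ are affine.

**Lemma 2** *(i) The value of an expression at members of $\mathcal R$ belongs to $\mathcal R$.*

*(ii) For every expression $\Psi$ there is $\lambda(\Psi)\in(0,1]$ such that, for $0<\lambda\le\lambda(\Psi)$ and arbitrary $c_0,\dots,c_j\in\mathcal R$, the equation*

$$s=c_0+\lambda\Psi(s,c_1,\dots,c_j)$$

*has a unique solution in $\mathcal C$. This solution belongs to $\mathcal R$, and to every nonempty closed subset of $\mathcal C$ that is invariant under the right-hand side.*

**Proof.** Joining bracket systems gives a block diagonal matrix $|G|+|G'|$. Appending a new unknown, equal to the bracket of two functions already obtained, gives a block triangular matrix with a new zero diagonal block. This proves (i).

In (ii) the right-hand side is a contraction for small $\lambda$, so only $s\in\mathcal R$ needs proof. List the values $\zeta_1,\zeta_2,\dots$ of the brackets in $\Psi(s,c_1,\dots,c_j)$ in the order of their formation. Then $\Psi=e_0s+e\cdot\zeta+c$, where $c\in\mathcal R$ and $e_0,e$ depend only on $\Psi$. Thus

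$$s=(1-\lambda e_0)^{-1}(c_0+\lambda c+\lambda e\cdot\zeta).$$

Substitute this into the definitions of the $\zeta_i$, and append the resulting equations to a system for $c_0,\dots,c_j$. The new diagonal block depends only on $\Psi$ and $\lambda$. It tends to a strictly triangular matrix as $\lambda\to0$, so its spectral radius is below $1/4$ for small $\lambda$. Q.E.D.

In particular, $\mathcal R$ contains all continuous piecewise affine functions with finitely many pieces. It will matter that $\lambda(\Psi)$ does not depend on the $c_i$.

**Proposition 1** *Let $d\ge1$, and let $\mathcal S$ be a finite set of nonnegative members of $\mathcal R$. There is a strongly convex problem (3) with affine $b$ whose solution has the following properties.*

*(i) For every $s\in\mathcal S$, positive multiples of $s(t)$ and of*

$$\omega_s(t,p)=\min\{s(t),s(p_1),\dots,s(p_d)\}$$

*are components of $\hat u$. Hence a positive multiple of $s$ is a component of $\hat y$.*

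*(ii) The pair $(\hat u,\hat v)$ is a continuous piecewise affine function, with finitely many pieces, of $(t,p,\xi(t),\xi(p_1),\dots,\xi(p_d))$, where $\xi$ is Lipschitz and $\dot\xi$ has bounded variation.*

*(iii) On the lines parallel to the coordinate axes, $(\hat u,\hat v)$ is uniformly Lipschitz and its derivative has uniformly bounded variation.*

**Proof.** Take one system (6) for all members of $\mathcal S$, and consider the projection equation

$$\begin{aligned}u^0&=\big(GE_Pu^0+\gamma(t)-G'E_Tu^1-\gamma'(p_1)\big)_+,\\ u^j&=\big(GE_Tu^j+\gamma(p_j)-G'E_Pu^0-\gamma'(t)\big)_+,\qquad j=1,\dots,d.\end{aligned}$$

Define $u^0,\dots,u^d$ by inserting $\xi(t)$ for $E_Pu^0$ and $\xi(p_j)$ for $E_Tu^j$ on the right. By (6) these functions have exactly the inserted averages, so they solve the equation.

Choose a vector $e>0$ with $(|G|+|G'|)e<e/4$. The vector $(e,\dots,e)$ satisfies the same inequality for the matrix $\Gamma$ of Lemma 1. Hence $\operatorname{spr}\Gamma<1/4$.

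Now append the unknowns $s(t)$ and $\omega_s$, with the necessary intermediate ones, using $s=s_+$ and $\min\{a,a'\}=(a-(a-a')_+)_+$ for $a,a'\ge0$. Each new unknown depends only on earlier ones, so the spectral radius is unchanged. Lemma 1 gives (i) and the representation in (ii).

For the regularity claims we use

$$\operatorname{Lip}[a,a']\le\operatorname{Lip}a,\qquad \operatorname{Var}\tfrac d{dt}[a,a']\le2\operatorname{Var}\dot a+2\operatorname{Lip}a. \tag{7}$$

The first inequality is immediate. For the second, write $a=a_1-a_2$ with convex $a_i$ and $\operatorname{Var}\dot a_2\le\operatorname{Var}\dot a$. The function

$$[a,a']+a_2=\int_0^1\max\{a_1-a'(p),a_2\}\,dp$$

is convex. The negative variation of the derivative of $[a,a']$ is therefore at most $\operatorname{Var}\dot a$, and (7) follows.

Since $\operatorname{spr}(2|G|)<1$, (7) bounds the Lipschitz constants and the variations of the derivatives along the successive approximations for (6), started at zero. These bounds pass to the limit $\xi$. Applying (7) with $a'=0$ along coordinate lines gives (iii). Q.E.D.

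## 4 Construction of Oscillating Solutions

For $k=0,1,\dots$ put

$$\tau_k=32^{-k-1},\qquad K_k=[\tau_k,2\tau_k],\qquad I_k=[\tau_k/2,4\tau_k],\qquad \theta_k(t)=t/\tau_k-1 .$$

The intervals $I_k$ are disjoint, and $\theta_k$ maps $K_k$ onto $[0,1]$. We first produce a bump on every $K_k$, then prescribed constants on every $I_k$, and finally a sawtooth on every $K_k$. In this section $c$ and $C$, when used as constants in estimates, are positive and absolute.

**Bumps.** Let $\mathcal K$ be the closed set of those $\beta\in\mathcal C$ that vanish outside $\bigcup K_k$ and satisfy $0\le\beta(p)\le2\tau_k-p$ on $K_k$. For $\beta\in\mathcal K$ put $m_k=\int_{K_k}\beta$, $h_k=\max_{K_k}\beta$, and

$$F_\beta(z)=\sum_kF_k(z),\qquad F_k(z)=\int_{K_k}\min\{(z-p)_+,\beta(p)\}\,dp .$$

Then $F_\beta\circ a=[a,\iota]-[a,\iota+\beta]$ is an expression in $a$ and $\beta$. Each $F_k$ is nondecreasing and Lipschitz with constant $h_k$, and

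$$F_k(z)=0\ \text{ for } z\le\tau_k,\qquad F_k(z)=m_k\ \text{ for } z\ge2\tau_k. \tag{8}$$

**Lemma 3** *There is $\beta\in\mathcal R\cap\mathcal K$ with $1\ge m_0\ge m_1\ge\cdots$ and $m_k\ge e^{-C(k+1)^2}$.*

**Proof.** For $z\ge0$ let

$$V_\beta(z)=\min\{F_\beta(2z)-F_\beta(z),\ F_\beta(z)-F_\beta(z/2)\}.$$

The $k$-th terms of the two differences are nonnegative and vanish outside $[\tau_k/2,2\tau_k]$ and $[\tau_k,4\tau_k]$, respectively. By (8), $V_\beta=\min\{m_k-F_k,F_k\}$ on $K_k$, and $V_\beta=0$ outside these intervals.

Fix a small $\lambda$ and consider

$$\beta(t)=\operatorname{dist}(t,\mathbf R\setminus K_0)+\lambda V_\beta(32t).$$

On $K_{k+1}$ we have $V_\beta(32t)\le32h_k(2\tau_{k+1}-t)$, and $32h_k\le1$. So the right-hand side preserves $\mathcal K$, and Lemma 2 gives a solution in $\mathcal R\cap\mathcal K$.

On $K_k$ the function $V_\beta$ vanishes at the endpoints, has maximum $m_k/2$, and is Lipschitz with constant $h_k$. Therefore

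$$h_{k+1}=\frac{\lambda m_k}{2},\qquad m_{k+1}\ge\frac\lambda{32}\cdot\frac{m_k^2}{4h_k}.$$

It follows that $m_{k+1}/h_{k+1}\ge m_k/(64h_k)$, and then that $m_{k+1}\ge c\,64^{-k}m_k$. This gives the lower bound. Finally, $m_{k+1}\le h_{k+1}\le m_k$. Q.E.D.

From now on $\beta$ and $m_k$ are fixed. Put $\chi(t)=F_\beta(2t)-F_\beta(t/2)$. Then $\chi\in\mathcal R$, $0\le\chi\le1$, and

$$\chi=m_k\ \text{ on }K_k,\qquad \chi=0\ \text{ outside }\textstyle\bigcup I_k. \tag{9}$$

**Stored sequences.** A sequence $(c_k)$ in $[0,1]$ is *stored* if some member of $\mathcal R$ equals $c_k$ on $I_k$ for every $k$. We denote such a function by the same symbol as the sequence. Its values outside the $I_k$ will not matter. Constant sequences are stored, and so are products of stored sequences.

**Lemma 4** *(i) The sequences $(m_k)$ and $(m_{k+1})$ are stored. If $(c_k)$ is stored, then so is $(0,m_0c_0,m_1c_1,\dots)$.*

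*(ii) There is $\lambda_1\in(0,1]$ such that, for every stored $(q_k)$, $c_0\in[0,1]$, $0<\lambda\le\lambda_1$ and $j\in\{1,2\}$, the sequence defined by $c_{k+1}=\lambda m_kq_kc_k^j$ is stored.*

**Proof.** Let $\mathcal D$ be the closed set of functions $c\in\mathcal C$ that take a constant value $c_k\in[0,1]$ on each $I_k$. For $c\in\mathcal D$ we have $c\star\beta=c\beta\in\mathcal K$. By (8), the function

$$W_c(z)=F_{c\star\beta}(4z)-F_{c\star\beta}(z/4)$$

equals $m_kc_k$ on $I_k$ and vanishes for $z\ge1/4$. The functions $W_1(t)$, $W_1(t/32)$ and $W_c(32t)$ prove (i).

For (ii), take a continuous piecewise affine $\chi_0$ equal to 1 on $I_0$ and to 0 on $[0,4\tau_1]$. Apply Lemma 2, with the invariant set $\mathcal D$, to

$$c(t)=c_0\chi_0(t)+\lambda W_{q\star c}(32t)$$

if $j=1$. For $j=2$ use $q\star(c\star c)$ in place of $q\star c$. Q.E.D.

Let $\nu\ge5$ be an integer and $N_k=2^{\nu2^k}$. Then $N_{k+1}=N_k^2$ and $\tau_k\ge1/N_k$. Define

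$$e_0=\tfrac1{32},\quad e_{k+1}=\tfrac{\lambda_1}{32}m_ke_k,\qquad \varphi_0=1,\quad\varphi_{k+1}=\lambda_1m_k\varphi_k^2,\qquad w_k=e_k\varphi_k .$$

For $i\in\{-1,0,1\}$, the sequence $e_k\tau_k^i$ satisfies a linear recurrence of Lemma 4(ii) with $\lambda=32^{-1-i}\lambda_1$. For $j\ge0$, the sequence $\varphi_kN_k^{-j}$ satisfies the same recurrence as $\varphi_k$. Consequently

$$(w_k\tau_k^iN_k^{-j})\ \text{ is stored for } i\in\{-1,0,1\},\ j=0,1,2,\dots \tag{10}$$

The weights $w_k$ do not depend on $\nu$. Taking logarithms in their recurrences, and using Lemma 3 and $\sum(k+1)^22^{-k}<\infty$, we obtain

$$w_k\ge2^{-C2^k},\qquad w_{k+1}\le w_k/32. \tag{11}$$

**Sawtooth functions.** Let $Z(x)=\operatorname{dist}(x,2\mathbf Z)$. For even $M$, let $Z_M(\theta)=Z(M\theta)$ on $[0,1]$ and $Z_M=0$ elsewhere. This function has $M/2$ teeth of height 1, and $Z_M\circ Z_{M'}=Z_{MM'}$. For a sequence $\alpha_k\to0$ and even numbers $M_k$ we write

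$$\langle\alpha,M\rangle(t)=\sum_k\alpha_kZ_{M_k}(\theta_k(t)).$$

Introduce the expressions

$$H(z;\sigma,\rho)=[z,\rho-\sigma]+[z,\rho+\sigma]-2[z,\rho],$$

$$\Theta(z;\sigma,\eta,\rho)=H(z;\sigma,\rho)-H\big(z;\min\{\sigma,(\eta-\sigma)_+\},\rho\big).$$

The next lemma composes a sawtooth with an arbitrary function $z$. Its factor $M_k^{-2}$ is the source of the exponent two.

**Lemma 5** *Let $0\le A_k\to0$ and $\sigma=\langle A/M,M\rangle$. Suppose that $\eta=A_k/M_k$ and $\rho(t)=A_kt/\tau_k$ on every $K_k$ with $A_k>0$. Then, for every $z\in\mathcal C$,*

$$\Theta(z;\sigma,\eta,\rho)(t)=\sum_{k:\,A_k>0}\frac{A_k\tau_k}{2M_k^2}\,Z_{M_k}\!\Big(\frac{z(t)}{A_k}-1\Big).$$

*If $A_{i+1}\le A_i/4$ for all $i$ and $z(t)\in[A_k/2,4A_k]$, then all terms other than the $k$-th vanish at $t$.*

**Proof.** For $\sigma\ge0$ we have

$$H(z;\sigma,\rho)(t)=\int_0^1\big(\sigma(p)-|z(t)-\rho(p)|\big)_+dp .$$

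The contribution of $K_k$ is $A_k\tau_kR_{M_k}(z(t)/A_k-1)$, where

$$R_M(\zeta)=\int_0^1\big(Z_M(\theta)/M-|\zeta-\theta|\big)_+d\theta .$$

A tooth of $Z_M$ contributes to this integral only if its base contains $\zeta$. Translate that base to $[0,h]$, where $h=2/M$. The integrand becomes

$$\big(\min\{2\theta-\zeta,\ \zeta,\ h-\zeta,\ h+\zeta-2\theta\}\big)_+,$$

and its integral is $\zeta(h-\zeta)/2$. Hence $R_M-R_{2M}$ equals $h\zeta/4$ on $[0,h/2]$. By symmetry,

$$R_M-R_{2M}=Z_M/(2M^2).$$

Since $\min\{\sigma,(\eta-\sigma)_+\}=\langle A/(2M),2M\rangle$, the formula follows. The last claim holds because the $i$-th term vanishes unless $A_i<z(t)<2A_i$. Q.E.D.

**Proposition 2** *There is an absolute constant $C_0\ge5$ such that for every integer $\nu\ge C_0$ there are stored sequences $a,\pi$ with*

$$a_k\ge N_k^{-7},\qquad \pi_k\ge N_k^{-2-C_0/\nu},$$

*for which $s_j=\langle a\pi^{j-1},N^j\rangle$ belongs to $\mathcal R$ for every $j\ge1$.*

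**Proof.** Put $\pi_k=m_kw_k\tau_k/(2N_k^2)$. This sequence is stored and nonincreasing. For the moment let $a$ be any positive, nonincreasing stored sequence tending to zero, and define $s_j\in\mathcal C$ as in the statement. We derive two identities for these functions and then choose $a$.

*Multiplication of the frequency.* Apply Lemma 5 with $A=wa\pi^{j-1}$, $M=N$ and

$$\sigma=(w\pi^{j-1}/N)\star s_1,\qquad\eta=A/N,\qquad\rho=(A/\tau)\star\iota,\qquad z=A+w\star s_j .$$

The coefficient sequences are stored by (10), and $A_{k+1}\le A_k/4$ by (11). On $I_k$ we have $z=A_k(1+Z_{N_k^j}\circ\theta_k)$, and therefore

$$\Theta=\frac{A_k\tau_k}{2N_k^2}\,Z_{N_k^{j+1}}\circ\theta_k\quad\text{on }I_k .$$

By (9),

$$s_{j+1}=\chi\star\Theta(z;\sigma,\eta,\rho)\quad\text{on }[0,1]. \tag{12}$$

*Transfer to the next interval.* Now take $A=mwa\pi$, $M=N^2$ and

$$\sigma=(mw/N^2)\star s_2,\qquad\eta=A/N^2,\qquad\rho=(A/\tau)\star\iota,\qquad z=32\,(A^-\star\iota).$$

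Here $A^-=(0,A_0/\tau_0,A_1/\tau_1,\dots)$, which is stored by Lemma 4(i) applied to $wa\pi/\tau$. On $I_0$ we have $z=0$, so $\Theta=0$ there. On $I_{k+1}$ we have $z(t)=A_kt/\tau_{k+1}\in[A_k/2,4A_k]$. Lemma 5 and (9) give

$$\chi\star\Theta(z;\sigma,\eta,\rho)=\sum_{k\ge0}m_kq_ka_k\,Z_{N_{k+1}}\circ\theta_{k+1},\qquad q_k=\frac{m_{k+1}\pi_kw_k\tau_k}{2N_k^4}. \tag{13}$$

The sequence $q$ is stored and does not depend on $a$.

*Closing the loop.* Substitute (12) with $j=1$ into (13). The left-hand side becomes $\Psi(s_1,c_1,c_2,\dots)$ with finitely many $c_i\in\mathcal R$. These functions depend on $a$ and $\nu$, but the expression $\Psi$ does not. We may therefore first fix $\lambda=\min\{\lambda_1,\lambda(\Psi)\}$ and then choose

$$a_0=1,\qquad a_{k+1}=\lambda m_kq_ka_k .$$

This sequence is stored by Lemma 4(ii), is positive, and decreases to zero. With this choice (13) becomes

$$s_1=Z_{N_0}\circ\theta_0+\lambda\Psi(s_1,c_1,c_2,\dots).$$

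Lemma 2(ii) gives $s_1\in\mathcal R$, and (12) gives $s_j\in\mathcal R$ for all $j$.

*The amplitudes.* By Lemma 3 and (11) there is an absolute $C_0\ge5$ such that

$$\pi_k\ge2^{-C_02^k}N_k^{-2},\qquad a_{k+1}/a_k\ge2^{-C_02^k}N_k^{-6}.$$

Here $2^{-C_02^k}=N_k^{-C_0/\nu}\ge N_k^{-1}$. Since $N_0N_1\cdots N_{k-1}\le N_k$, both estimates follow. Q.E.D.

## 5 Error Analysis

We now specify the classes of approximations. They allow the mesh and the degrees to be chosen with full knowledge of the solution, separately for each component.

Let $\mathcal Y_n$ consist of the vector functions on $[0,1]$ such that each component, after removal of at most $n-1$ interior points, is monotone on each remaining open interval. Continuity is not required. The class contains all piecewise polynomials, and all piecewise rational functions without poles, that have at most $n$ coefficients in total in each component.

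Fix an integer $\ell\ge2d+2$. A *cell of degree $D\ge1$* is a subset of $Q$ defined in $\mathbf R^{d+1}$ by at most $\ell$ simultaneous polynomial inequalities, strict or not, of degree at most $D$. Cells may thus be curved and arbitrarily thin. Let $\mathcal U_n$ consist of the vector functions on $Q$ such that, for each component, $Q$ is a union of cells of degrees $D_i$ with

$$\sum_iD_i^{d+1}\le n,$$

and on the $i$-th cell the component is a quotient of polynomials of degree at most $D_i$ with nonvanishing denominator. Thus $n$ bounds, up to a constant factor, the number of coefficients describing the cells and the functions on them.

We use the following form of the Oleinik–Petrovsky–Thom–Milnor bound [2]: the sets on which $\ell+1$ polynomials of degree at most $D$ in $d+1$ variables have prescribed signs have altogether at most $C(\ell,d)D^{d+1}$ connected components.

**Theorem 1** *For every $d\ge1$ and $\delta>0$ there is a problem (1), (2) with $P=[0,1]^d$, a cube $U$, affine $f,g,x_0$, quadratic $L,l$, and an objective that is strongly convex in $L_2$, which has the following properties. Its optimal control $\hat u$ is Lipschitz, and its derivatives along coordinate lines have uniformly bounded variation. There are $c,C>0$, depending only on the problem and on $\ell$, such that for all $n\ge1$*

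$$c\,n^{-2-\delta}\le\inf_{y\in\mathcal Y_n}\|\hat y-y\|_{L_1}\le\inf_{y\in\mathcal Y_n}\|\hat y-y\|_\infty\le C\,n^{-2}, \tag{14}$$

$$c\,n^{-(2+\delta)/(d+1)}\le\inf_{u\in\mathcal U_n}\ \sup_Q|\hat u-u|\le C\,n^{-2/(d+1)}. \tag{15}$$

**Proof.** Choose integers $\nu\ge C_0$ and $j_0$ so large that

$$(2+C_0/\nu+8/j_0)(1+1/j_0)\le2+\delta .$$

Apply Proposition 1 to $\mathcal S=\{s_j:\ j_0\le j<2j_0\}$. The control in the theorem is the pair $(u,v)$ of (3). The resulting problem has the stated form and regularity.

*Choice of a scale.* Arrange the numbers $N_k^j$, for $k\ge0$ and $j_0\le j<2j_0$, in increasing order. Since $N_k^{2j_0}=N_{k+1}^{j_0}$, the successor of a member $M$ is at most $M^{1+1/j_0}$. For every $X\ge N_0^{j_0}$ there is thus a member $M=N_k^j$ with $X\le M\le X^{1+1/j_0}$. On $K_k$ we have $s_j=\alpha Z_M\circ\theta_k$, where, by Proposition 2,

$$\alpha\ge\alpha\tau_k\ge N_k^{-8-j(2+C_0/\nu)}\ge X^{-2-\delta}. \tag{16}$$

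*The lower bound in (14).* Take $X=\max\{4n,N_0^{j_0}\}$, and let $\phi$ be a scalar function with at most $n$ monotone pieces. At least $M/4$ of the teeth of $s_j$ in $K_k$ have no breakpoint of $\phi$ in the interior of their base.

Suppose that $\phi$ is nondecreasing on such a tooth. The descending half of the tooth has length $h=\tau_k/M$. If $t$ and $t+h/2$ are interior points of this half, then

$$|s_j-\phi|(t)+|s_j-\phi|(t+h/2)\ge\alpha/2 .$$

The $L_1$-error on the tooth is therefore at least $\alpha h/4$. If $\phi$ is nonincreasing, use the ascending half. Summation gives $\|s_j-\phi\|_{L_1}\ge\alpha\tau_k/16$. Now apply (16) and Proposition 1(i).

*The lower bound in (15).* Let $\phi$ be a component of a member of $\mathcal U_n$, multiplied by a constant. On a cell where $\phi=\phi_1/\phi_2$, an inequality $\phi>\kappa$ is equivalent to $(\phi_1-\kappa\phi_2)\phi_2>0$. By the bound quoted above, every strict superlevel set of $\phi$ has at most $C_1n$ connected components, where $C_1=C_1(\ell,d)$.

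Take $X=\max\{3(C_1n)^{1/(d+1)},N_0^{j_0}\}$. The teeth of $s_j$ divide $K_k^{d+1}$ into $(M/2)^{d+1}>C_1n$ cubes. The function $\omega_{s_j}$ equals $\alpha$ at their centers and vanishes on their boundaries. If $\sup|\omega_{s_j}-\phi|<\alpha/2$, then the centers lie in distinct components of $\{\phi>\alpha/2\}$, which is impossible. Again (16) and Proposition 1(i) give the claim.

*The upper bounds.* Consider a Lipschitz vector function whose derivative has variation $V$. Refine the uniform mesh with $N$ intervals to one with at most $2N$ intervals, so that the variation inside each open interval is at most $V/N$. Linear interpolation then has uniform error at most $V/N^2$. By Proposition 1(iii) this applies to $\hat y$, and proves the upper bound in (14).

For (15), insert such an interpolant of $\xi$ into the representation of Proposition 1(ii). The error is $O(N^{-2})$. Each of the at most $(2N)^{d+1}$ boxes of the product mesh splits into a bounded number of simplices on which the approximation is affine. Q.E.D.

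For $d=1$ these problems satisfy the suppositions of [13, Theorem 4], once $L$ is absorbed into an additional state. That theorem gives nodal errors $O(N^{-2})$, and linear interpolation of the nodal values approximates $\hat y$ with $L_1$-error $O(N^{-2})$. By (14), no method with output in $\mathcal Y_n$ has an order above two on this whole class, even with a constant depending on the problem.

The theorem concerns the worst case. The dimensions of $x$, $y$, $u$ depend on $\delta$, and $L$ and $l$ need not be convex separately. We claim neither genericity nor strict complementarity. The latter is not assumed in [5, 13] either.

## 6 The Cost of Computing the Optimal Value

Hardness results for maximization and integration of efficiently computable functions go back to Friedman [6]. In our setting the data are explicit polynomials and the problem is strongly convex, so the difficulty has to be generated by the control system itself.

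We use the *Exponential Time Hypothesis* (ETH) in the following form, which is equivalent to the usual one by [8]: for some $\epsilon_0>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with at most $n$ variables and $n$ clauses in time $O(2^{\epsilon_0n})$.

The freely chosen constants in Sections 2–4, including the rescaling, can be taken rational, and we do so. Fix $\nu$, $a$ and $s_1$ from Proposition 2.

We consider families of functions in $\mathcal C$ indexed by formulas, with $n$ as above. An *input* is a family of polynomials with rational coefficients, computable from the formula in polynomial time and bounded by 1 on the complex disc $|z|\le2$. A family $F$ is *accessible* if there are constants $\alpha\ge2^{-O(n)}$ such that both $\alpha$ and $\alpha F$ are values of fixed expressions at finitely many inputs and at the functions $a,s_1$. Here "fixed" means independent of the formula, with rational coefficients.

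Accessible families are bounded by $2^{O(n)}$. A family is *approximable* if, for every $C$, it lies within $2^{-Cn}$ of an accessible family.

**Lemma 6** *(i) Rational polynomials that are computable in polynomial time and bounded by $2^{O(n)}$ on the disc are accessible. Accessibility is preserved by fixed expressions, by products, by division by accessible constants not less than $2^{-O(n)}$, and by $F\mapsto Z\circ F$.*

*(ii) Approximability is preserved by fixed expressions, by products, and by $F\mapsto Z\circ F$. If $q$ is approximable and $F$ is accessible with values in $[0,1]$, then $t\mapsto\int_0^{F(t)}q$ is approximable.*

**Proof.** (i) For polynomials take $\alpha=2^{-Cn}$. Values of a fixed expression are bounded uniformly in the formula. Products of two such values are therefore obtained from $\star$ and a fixed scaling. In particular, two accessible families can be given a common $\alpha$. Since $[\alpha F,\alpha F']=\alpha[F,F']$, closure under expressions and products follows. To divide by a constant $\kappa$, with $\alpha$ common to $F$ and $\kappa$, use $\alpha\kappa$ in place of $\alpha$.

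Now let $|F|\le2^{Cn}$, and take the least $k$ with $N=N_k\ge2^{Cn}$. Then $N$, $1/\tau_k$ and $1/a_k$ are at most $2^{O(n)}$. The tent $\Delta=(\min\{\theta_k,1-\theta_k\})_+$ is accessible. Hence so are

$$a_k=\frac4{\tau_k}\int_0^1a\Delta\qquad\text{and}\qquad Z_N\circ\theta_k=\min\{s_1/a_k,\ N\Delta\}.$$

Lemma 5, with $A_k=1$ and all other $A_i$ equal to zero, gives

$$Z\circ F=Z_N\circ\frac{|F|}N=\frac{2N^2}{\tau_k}\,\Theta\Big(1+\frac{|F|}N;\ \frac{Z_N\circ\theta_k}N,\ \frac1N,\ \frac\iota{\tau_k}\Big).$$

(ii) The first claim holds because these operations have Lipschitz constants $2^{O(n)}$ on the families concerned. For the second we may suppose that $q$ is accessible. For $\eta>0$ the two quantities

$$(F(t)-p)_+-(F(t)-p-\eta q(p))_+\qquad\text{and}\qquad\eta q(p)\mathbf 1_{\{p<F(t)\}}$$

coincide unless $|F(t)-p|\le\eta\|q\|_\infty$, and always differ by at most $\eta\|q\|_\infty$. Thus $\eta^{-1}([F,\iota]-[F,\iota+\eta q])$ is within $2\eta\|q\|_\infty^2$ of $\int_0^Fq$. Take $\eta=2^{-C'n}$ with $C'$ large. Q.E.D.

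**Lemma 7** *There is an accessible family of constants $Y$ such that $Y=0$ for unsatisfiable formulas and $Y\ge2^{-O(n)}$ for satisfiable ones.*

**Proof.** Number the variables $1,\dots,n$. By repeating clauses and literals, arrange that there are clauses $i=0,\dots,n$, each with literals $j=1,2,3$. Define polynomials $q_j,\tilde q_j$ of degree at most $n$ as follows. If literal $j$ of clause $i$ involves variable $k$, then $q_j(i/n)=4^k$. The value $\tilde q_j(i/n)$ is 1 if this literal is negated, and 0 otherwise.

The Lagrange basis polynomials for these nodes are bounded by $(8e)^n$ for $|z|\le3$. Hence $q_j,\tilde q_j$ and their derivatives are accessible. On $[0,1]^2$ put

$$\Phi_0(t,\zeta)=\max_jZ\big(q_j(\zeta)t+\tilde q_j(\zeta)\big),\qquad\Phi(t,\zeta)=\Phi_0(t,\zeta)+\Lambda Z(2n\zeta),$$

where $\Lambda=2^{Cn}$ is a Lipschitz constant of $\Phi_0$ in each variable. The added term ensures that

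$$\min_\zeta\Phi(t,\zeta)=\min_i\Phi_0(t,i/n).$$

If $(\epsilon_k)\in\{0,1\}^n$ satisfies the formula, put $t^*=\sum\epsilon_k4^{-k}\le1/3$. Modulo 2, the number $4^kt^*$ lies in $[\epsilon_k,\epsilon_k+1/3]$. Since $Z(x+1)=1-Z(x)$, we obtain $\min_\zeta\Phi(t^*,\zeta)\ge2/3$.

If the formula is unsatisfiable, then $\min_\zeta\Phi(t,\zeta)\le1/2$ for every $t$. Indeed, declare variable $k$ true when $Z(4^kt)>1/2$, and take a clause that this assignment violates.

Put $M=100\Lambda$ and

$$F(t)=\Phi(t,Z(Mt)),\qquad V(t)=\int_{t/2}^{t/2+2/M}\big(0.6-F(p)\big)_+dp .$$

Both families are approximable by Lemma 6, because $q_j(Z(Mt))=q_j(0)+\int_0^{Z(Mt)}\dot q_j$, and likewise for $\tilde q_j$.

In the satisfiable case, $F\ge2/3-0.03>0.6$ on $[t^*,t^*+3/M]$. Hence $V=0$ on $[2t^*,2t^*+2/M]$.

In the unsatisfiable case, every interval of length $2/M$ in $[0,1]$ contains a point where $F\le0.52$, since $Z(Mt)$ takes all values in $[0,1]$ on it. The function $F$ has Lipschitz constant $2^{O(n)}$. Therefore $V\ge2\kappa$ everywhere, with $\kappa=2^{-C'n}$ for a suitable fixed integer $C'$.

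Choose an accessible $\tilde V$ within $\kappa/2$ of $V$, and put $Y=\int_0^1(\kappa-\tilde V)_+$. Then $Y\ge\kappa/M$ in the satisfiable case, and $Y=0$ otherwise. Q.E.D.

**Theorem 2** *Let $d=1$. There are fixed rational matrices $B_0,B_1,B_2$, for which $J$ is strongly convex, with the following property. Consider the optimal value*

$$\mathcal V(b,\mu)=\min\Big\{J(u,v)+\mu\int_Qu_1\ :\ (u,v)(t,p)\in[0,1]^{2r}\Big\},$$

*where $\mu\in[0,1]$ is rational and $b$ is a polynomial with rational coefficients, bounded by 1 on the complex polydisc $|t|,|p|\le2$. If ETH holds, there is $\epsilon_1>0$ such that no deterministic algorithm, given $b$, $\mu$ and a rational $\varepsilon\in(0,1)$, always computes $\mathcal V(b,\mu)$ within $\varepsilon$ in time $\varepsilon^{-\epsilon_1}$ times a polynomial in the length of its input.*

**Proof.** By Lemma 7 there is a fixed expression whose value $\alpha Y$ is zero for unsatisfiable formulas and at least $2^{-O(n)}$ otherwise. Append its brackets to a system for $a$ and $s_1$, as in Lemma 2(i). This gives a system (6) with fixed matrices, in which the inputs enter linearly and only through the polynomial terms.

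The construction of the projection equation in Proposition 1 applies unchanged to polynomial terms. The inputs are uniformly bounded on the disc, so one rescaling in Lemma 1 serves all formulas and also makes $b$ bounded by 1 on the polydisc. We obtain fixed matrices $B_i$ and a polynomial $b$ computable in polynomial time. After renumbering, $\hat u_1$ is a constant. It is zero for unsatisfiable formulas, and at least $2^{-Cn}$ for satisfiable ones, with a fixed integer $C$.

Take $\mu=2^{-Cn}/4$. By (5) and the inequality $x^2/8-\mu x\ge-2\mu^2$,

$$\mu\hat u_1-2\mu^2\le\mathcal V(b,\mu)\le\mu\hat u_1 .$$

Thus $\mathcal V\le0$ for unsatisfiable formulas and $\mathcal V\ge2\mu^2$ for satisfiable ones. Accuracy $\varepsilon=\mu^2/2$ separates the two cases. An algorithm as in the statement would decide satisfiability in time $2^{2C\epsilon_1n}n^{O(1)}$, which contradicts ETH when $2C\epsilon_1<\epsilon_0$. Q.E.D.

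If the control constraints are removed from (3), the minimizer is a polynomial of degree at most that of $b$, because the Hessian of $J$ preserves the space of such polynomials. In the problems of Theorem 1 it is then an affine function of $(t,p)$. Both barriers therefore arise from the interaction of the control constraints with aggregation.
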